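# Gaussian bosonic universality: all PPT entanglement from one channel of zero quantum capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A channel that produces only states with positive partial transpose (PPT) cannot carry quantum information. We show that one such channel, the two-mode Gaussian example of Smith, Smolin and Yard, can prepare *every* finite-dimensional PPT state to any accuracy with nonzero probability. The protocol needs many uses, non-Gaussian inputs and a heralded filter at the receiver. Every minimally PPT Gaussian state other than a product is universal in the same sense, and so is an explicit state of two qutrits. It follows that this single channel has positive two-way assisted quantum capacity when paired with any finite-dimensional channel that is not PPT. The proof gives no bound on the number of uses or the success probability.

---

In Shannon's theory [1], any channel of positive capacity can imitate any other finite channel if it is used often enough. Quantum channels of positive quantum capacity are interchangeable in the same way. Among channels of zero quantum capacity this simple picture fails.

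The PPT channels are the best studied case. Their outputs stay positive under partial transposition, so local operations and classical communication (LOCC) cannot distill entanglement from them [2]. PPT entanglement can still yield a secret key [3], violate a Bell inequality [4] and superactivate quantum capacity [5]. These effects were found with specially designed states. It is natural to ask whether one PPT resource can do the work of all the others, and whether optics can supply it.

A Gaussian channel acts on mean vectors by a matrix $X$ and on covariance matrices by $\gamma\mapsto X\gamma X^t+Y$. We order the quadratures as $(q_1,p_1,q_2,p_2)$ and give the vacuum covariance $\mathbb I$. Smith, Smolin and Yard [6] showed that the PPT channel $\mathcal N$ with

$$
X=\begin{pmatrix}-1&0&0&0\\0&0&0&1\\0&0&1&0\\0&1&0&0\end{pmatrix},\qquad Y=\sqrt2\,\mathbb I_4 \tag{1}
$$

has positive quantum capacity when used alongside a 50% attenuator. Their example showed that Gaussian noise is less simple than it looks, and left open how far this goes. Several results suggest that it should not go far. The Gaussian protocols of [7] extract no key from PPT Gaussian states. Two PPT Gaussian channels in series break entanglement [8]. Single-mode Gaussian channels of zero quantum capacity are all antidegradable [9].

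Here we show that (1) is as rich as a PPT channel can be. A *filter* is a local operation with one Kraus operator, whose success is announced. A state is *strictly PPT* if it and its partial transpose are positive definite.

**Theorem 1.** *Let $\sigma$ be a PPT state of two finite-dimensional systems, and let $\epsilon>0$. For some $n$, Alice can send part of a pure state of bounded photon number through $\mathcal N^{\otimes n}$, and Bob can apply a filter with nonzero success probability, so that their conditional state is within trace distance $\epsilon$ of $\sigma$.*

*If $\sigma$ is strictly PPT, it can be prepared exactly, with nonzero probability, by LOCC and finitely many uses. This remains true for all Gaussian channels in a neighborhood of (1) that depends on $\sigma$.*

LOCC preserves the PPT property even after postselection. Theorem 1 therefore determines exactly which finite-dimensional states can be approached using $\mathcal N$.

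The phenomenon is not special to (1). Call a PPT state *universal* if local filters on its tensor powers approximate every finite-dimensional PPT state. Following Werner and Wolf [10], call a PPT Gaussian state *minimally PPT* if no other PPT covariance matrix lies below its own. Every PPT Gaussian state arises from a minimal one by random displacements.

**Theorem 2.** *A minimally PPT Gaussian state of finitely many modes is either a product state or universal.*

This includes the original bound entangled state of [10]. Universality also survives truncating (1) to at most one photon on each side, which up to local filters gives the following state.

**Theorem 3.** *The two-qutrit state $\rho_3=\frac1{13}\sum_v|v\rangle\langle v|$ is universal, where $v$ runs over*

$$
|00\rangle+|12\rangle-|21\rangle,\quad |01\rangle+|10\rangle,\quad |02\rangle+|20\rangle,\quad |12\rangle+|21\rangle,\quad \sqrt2\,|11\rangle,\quad \sqrt2\,|22\rangle .
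$$

Thus $\rho_3$ plays for PPT states the role that the singlet plays for all states, as far as probabilistic approximate conversion is concerned. Entanglement alone does not give this property: the entangled PPT states without distillable key reported in [11, 12] cannot be universal.

The closest earlier work concerns activation, an effect studied by Shor, Smolin and Terhal [13]. Vollbrecht and Wolf [14] constructed, for each dimension, a PPT state that makes every non-PPT state of that dimension distillable. Ishizaka [15] used PPT states to convert between pure entangled states. In both constructions the PPT state grows with the task. Our theorems replace all these states by copies of one fixed resource.

**Corollary.** *For a finite-dimensional channel $\mathcal M$, the two-way assisted quantum capacity of $\mathcal N\otimes\mathcal M$ is positive if and only if $\mathcal M$ is not PPT. For a finite-dimensional state $\tau$, the state $\rho_3\otimes\tau$ is distillable if and only if $\tau$ is not PPT.*

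Non-PPT states and channels that are useless for distillation on their own have recently been reported [12, 16]. The channel (1) superactivates all of them.

More generally, any open condition met by some finite-dimensional PPT state is met by a filtered output of $\mathcal N^{\otimes n}$. The Bell violation of [4] and, with two-way communication, the secret key of [3] therefore carry over. So does the survival of entanglement across two PPT links [11], provided the middle station may use non-Gaussian operations.

The proof starts from the correspondence in Table 1. The adjoint of a holomorphic differential operator is antiholomorphic, and the two kinds commute. This is why the outputs are PPT. We must show that it is the only constraint they obey.

| Protocol | Operators on $L^2(\mathbb C^n)$ |
|---|---|
| One channel use | One complex variable $z$ |
| Alice's input vectors | Polynomials $F_i$ in the $z$ and $\partial/\partial z$ |
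| Bob's filter | Functions $g_j$ |
| Unnormalized output | $\langle F_kg_l,F_ig_j\rangle$ |
| PPT property | $F_k^\dagger F_i=F_iF_k^\dagger$ |

*Table 1. The channel (1) as an algebra of differential operators.*

We first build outputs from Riemann surfaces and stretch the surfaces into networks. By duality, any linear inequality valid for all outputs then has a potential function. Gleason's theorem fixes the form of this potential, and an induction on Alice's dimension finishes the argument. The use of many-sheeted surfaces was suggested by Nelson's example of formally commuting operators [17] and by Burago and Ivanov's surfaces with prescribed tangent planes [18]. The potentials resemble Willems' storage functions [19], and one step adapts Putnam's result on ranges of normal operators [20].

These results concern feasibility. They rely on postselection and say nothing about unassisted capacities. We also do not know whether every entangled PPT Gaussian state is universal, or whether any strictly PPT state is. What they establish is that, given arbitrary local processing, Gaussian channels reach as much PPT entanglement as general channels do.

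## Appendix

Inner products are linear in the second argument. For a Hilbert space $\mathcal K$ and vectors $u_0,\dots,u_d\in\mathbb C^m\otimes\mathcal K$, write $[u_0,\dots,u_d]$ for the positive matrix on $\mathbb C^{d+1}\otimes\mathbb C^m$ with blocks $\operatorname{Tr}_{\mathcal K}u_iu_k^*$.

Let $\mathcal S_n$ be the Schwartz space of $\mathbb C^n=\mathbb R^{2n}$. Let $\mathcal A_n$ be the algebra generated by the operators $z_s$ and $\partial_s=\partial/\partial z_s$. The formal adjoint $F^\dagger$ of $F\in\mathcal A_n$ commutes with $\mathcal A_n$, so $\|F^\dagger g\|=\|Fg\|$. Define

$$
\mathcal C_{d,m}=\text{closure of }\ \{[g,F_1g,\dots,F_dg]:\ n\ge1,\ F_i\in\mathcal A_n,\ g\in\mathbb C^m\otimes\mathcal S_n\}.
$$

Call $\sigma$ *block-symmetric* if its blocks satisfy $\sigma_{ik}=\sigma_{ki}$.

**Proposition.** *$\mathcal C_{d,m}$ contains every block-symmetric positive semidefinite matrix.*

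This implies that

$$
\text{every PPT matrix is a limit of matrices }[F_1g,\dots,F_kg]. \tag{2}
$$

Indeed, let $\Pi_\pm$ project onto $(1,\pm i)\in\mathbb C^2$. If $\sigma$ is PPT, then $\Pi_+\otimes\sigma+\Pi_-\otimes\sigma^{T_A}$ is positive and block-symmetric, with the extra qubit on Alice's side. Compressing to the range of $\Pi_+$ recovers $\sigma$, and this only takes linear combinations of the operators $1,F_i$.

We first deduce the theorems from (2), and then prove the Proposition.

**Proof of Theorem 1.** Use unnormalized coherent states $|\alpha\rangle=e^{\alpha\cdot c^\dagger}|0\rangle$. The channel sends a coherent state to a thermal state with $1/\sqrt2$ photons per mode, displaced by $\mu=(O_1\alpha+O_2\bar\alpha)/\sqrt2$. Here

$$
O_1=\tfrac1{\sqrt2}\begin{pmatrix}-1&1\\1&1\end{pmatrix},\qquad
O_2=\tfrac1{\sqrt2}\begin{pmatrix}-1&-1\\-1&1\end{pmatrix},\qquad
L:=O_1O_2=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
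$$

Put $\kappa=\sqrt2-1$, $a=\sqrt\kappa\,\alpha$ and $b=\sqrt\kappa\,O_2\bar\beta$. Since $|\mu|=|\alpha|$ and $1-\kappa=\sqrt2\kappa$,

$$
\langle\beta|\mathcal N(|\alpha\rangle\langle\alpha|)|\beta\rangle
=(1-\kappa)^2e^{|\alpha|^2+|\beta|^2-(1-\kappa)|\beta-\mu|^2}
=(1-\kappa)^2e^{|a+b|^2+2\operatorname{Re}a^tLb}.
$$

On an auxiliary Fock space set $\ell=c^\dagger+Lc$ and

$$
\psi(a,b)=e^{a\cdot\ell}e^{b\cdot c^\dagger}|0\rangle=e^{a^tLa/2+a^tLb}\,e^{(a+b)\cdot c^\dagger}|0\rangle. \tag{3}
$$

For this $L$ we have $a^tLa=0$. A kernel that is holomorphic in $(a,b)$ and antiholomorphic in $(a',b')$ is determined by its diagonal, so

$$
\langle\beta|\mathcal N(|\alpha\rangle\langle\alpha'|)|\beta'\rangle=(1-\kappa)^2\langle\psi(a',b'),\psi(a,b)\rangle. \tag{4}
$$

Realize the auxiliary space as $L^2(\mathbb C)$, with $c_1=\bar z/2+\partial$ and $c_2=z/2+\bar\partial$. Then $\ell_1=z$ and $\ell_2=-2\partial$. The Taylor coefficients of $e^{a\cdot\ell}$ span $\mathcal A_1$. Those of $e^{b\cdot c^\dagger}|0\rangle$ span the Hermite functions, whose span is dense in $\mathcal S_1$.

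Now take Taylor coefficients in the $n$-fold product of (4). For any $F_i\in\mathcal A_n$ and any finite Hermite sums $g_j$, we obtain vectors $x_i,y_j$ of bounded photon number with

$$
\langle y_j|\mathcal N^{\otimes n}(|x_i\rangle\langle x_k|)|y_l\rangle=\langle F_kg_l,F_ig_j\rangle .
$$

Alice prepares a multiple of $\sum_i|i\rangle|x_i\rangle$, and Bob applies a multiple of $\sum_j|j\rangle\langle y_j|$. With (2), this proves the first assertion.

If $\sigma$ is strictly PPT, then $\sigma-\delta\mathbb I$ is PPT for some $\delta>0$. Approximate it by a multiple $\sigma'$ of a filtered output. The remainder $\sigma-\sigma'$ is close to $\delta\mathbb I$, and hence is separable [21]. Mixing the two prepares $\sigma$ exactly. For a fixed protocol $\sigma'$ is continuous in $(X,Y)$, so the same argument covers nearby channels. ∎

**Proof of Theorem 2.** Center the state $\rho$ and discard all locally pure modes. These are tensor factors, and removing them preserves minimality. Suppose $n_A$ and $n_B$ modes remain. Let $r$ and $\tilde r$ count the symplectic eigenvalues above $1$ of $\rho$ and of its partial transpose.

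By [10, Proposition 3], minimality means that the real parts of the kernels of $\gamma+iJ$ and $\gamma+i\tilde J$ span phase space. Here $J$ is the symplectic form and $\tilde J$ is its partial transpose. These kernels have complex dimensions $n_A+n_B-r$ and $n_A+n_B-\tilde r$. Therefore

$$
r+\tilde r\le n_A+n_B. \tag{5}
$$

Up to a constant, the coherent-state kernel of $\rho$ is $\exp(S(x)+\overline{S(x')}+x'^*Hx)$. Here $x=(a,b)$, and $S=S_A(a)+S_B(b)+a^tLb$ is quadratic. Partial transposition exchanges $b$ with $\bar b'$ and replaces $H$ by $\tilde H$, where

$$
H=\begin{pmatrix}H_A&K\\K^*&H_B\end{pmatrix}\ge0,\qquad
\tilde H=\begin{pmatrix}H_A&\bar L\\L^t&\bar H_B\end{pmatrix}\ge0 .
$$

We have $\operatorname{rank}H\le r$. Indeed, $\rho$ has a Gaussian purification with $r$ extra modes, and its exponent couples these modes to only $r$ linear functions of $x$. Likewise $\operatorname{rank}\tilde H\le\tilde r$.

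If $H_Av=0$ with $v\ne0$, positivity gives $K^*v=L^tv=0$. Then $\partial_v-\partial_vS_A(a)$ annihilates the kernel. So a nonzero combination of Alice's quadratures annihilates $\rho$, and she has a pure mode, which we excluded. Hence $H_A>0$, and similarly $H_B>0$.

Both ranks are therefore at least $\max(n_A,n_B)$. By (5), $n_A=n_B$ and both ranks equal this number. After linear changes of $a$ and $b$ we have $H_A=H_B=K=\mathbb I$, with $L$ unitary.

The kernel is now $\langle\psi(a',b'),\psi(a,b)\rangle$, with $\psi$ as in (3), up to nonvanishing holomorphic factors in $a$ and in $b$ separately and their conjugates. Such factors do not change the spans of the Taylor functionals. Moreover

$$
[\ell_i,\ell_j^\dagger]=0,\qquad [\ell_i,\ell_j]=L_{ij}-L_{ji}.
$$

If $L=L^t$, the $\ell_i$ are simultaneously multiplication operators. Every photon-number truncation of $\rho$ is then an integral of product states. So $\rho$ is separable, and a separable minimally PPT state is a product [10].

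Otherwise two of the $\ell_i$, suitably scaled, have together with their adjoints the commutation relations of $z$ and $\partial$. A Gaussian unitary identifies them with these operators on a tensor factor $L^2(\mathbb C)$. The proof of Theorem 1 now applies. ∎

**Proof of Theorem 3.** Take $L$ as in the proof of Theorem 1. Since $\ell_ic_j^\dagger|0\rangle=(c_i^\dagger c_j^\dagger+L_{ij})|0\rangle$, the matrix $13\rho_3$ is the Gram matrix of the $F_ig_j$ with

$$
F=(1,\ell_1,\ell_2),\qquad g=(|0\rangle,c_1^\dagger|0\rangle,c_2^\dagger|0\rangle).
$$

In particular it is PPT. We use a central limit argument, as in [22]. The vectors

$$
\big((1+a\cdot\ell/\sqrt k)(1+b\cdot c^\dagger/\sqrt k)|0\rangle\big)^{\otimes k}
$$

have inner products

$$
\Big(1+\tfrac1k\big[a^tLb+\overline{a'^tLb'}+(a'+b')^*(a+b)\big]+O(k^{-2})\Big)^k .
$$

These are matrix elements of $(13\rho_3)^{\otimes k}$ between product vectors. They converge locally uniformly to $\langle\psi(a',b'),\psi(a,b)\rangle$, so their Taylor coefficients converge too. Every output in the proof of Theorem 1 is thus a limit of filtered tensor powers of $\rho_3$. ∎

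**Proof of the Corollary.** For every finite-dimensional non-PPT state $\tau$ there is a finite-dimensional PPT state $\sigma$ such that LOCC with postselection turns $\tau\otimes\sigma$ into an entangled two-qubit state [14]. This persists when $\sigma$ is replaced by a close approximation, and entangled two-qubit states are distillable at a positive rate [23]. Apply Theorem 3, or apply Theorem 1 with $\tau$ the Choi state of $\mathcal M$. The converses hold because products of PPT resources are PPT. ∎

**Three tools.** The rest of the Appendix proves the Proposition, using the following facts.

(a) *$\mathcal C_{d,m}$ is a convex cone.* Scaling $g$ gives positive multiples. To add the matrices of $(F,g)$ and $(F',g')$, pad them to the same $n$ and introduce a new variable $w$. Use the operators $(1-w)F_i+wF_i'$ and the vector $g\chi(w)+g'\chi(w-1)$, where $\chi$ is a normalized bump function shrinking to $0$.

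Call a Hermitian matrix $W$ a *test* if $\|W\|\le1$ and $\operatorname{Tr}W\sigma\ge0$ on $\mathcal C_{d,m}$. By (a), a Hermitian matrix lies in $\mathcal C_{d,m}$ if every test is nonnegative on it. We abbreviate $\operatorname{Tr}(W[u_0,\dots,u_d])$ to $W[u_0,\dots,u_d]$. This is at most $\sum_i\|u_i\|^2$.

(b) *Substitution.* Let $[u_0,\dots,u_k]\in\mathcal C_{k,M}$, let $R:\mathbb C^M\to\mathbb C^m\otimes\mathcal S_n$ be linear, and let $G_{ij}\in\mathcal A_n$. Then

$$
\Big[Ru_0,\ \sum_jG_{1j}Ru_j,\ \dots,\ \sum_jG_{dj}Ru_j\Big]\in\mathcal C_{d,m}.
$$

The new matrix is a linear function of the old one, so it suffices to check this when $u_j=F_jg$ with $F_0=1$. In that case use the vector $(R\otimes1)g$ and the operators $\sum_jG_{ij}\otimes F_j$.

(c) *Duality.* Suppose the nonnegative combinations of vectors $v_\alpha$ fill a real vector space. Suppose also that real numbers $c_\alpha$ satisfy $\sum\mu_\alpha c_\alpha\ge0$ for every finite relation $\sum\mu_\alpha v_\alpha=0$ with $\mu_\alpha\ge0$. Then some linear functional satisfies $\Lambda(v_\alpha)\le c_\alpha$ for all $\alpha$. This is the Hahn–Banach theorem for the finite sublinear function

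$$
v\mapsto\inf\Big\{\sum\mu_\alpha c_\alpha:\ \sum\mu_\alpha v_\alpha=v,\ \mu_\alpha\ge0\Big\}.
$$

**Lemma 1 (surfaces).** *Let $\omega_0,\dots,\omega_{d-1}$ be holomorphic 1-forms on a compact Riemann surface $\Sigma$, and let $g:\Sigma\to\mathbb C^m$ be Lipschitz. Then $[\omega_0g,\dots,\omega_{d-1}g,\partial g]\in\mathcal C_{d,m}$, where $\mathcal K$ is the space of square-integrable $(1,0)$-forms.*

*Proof.* By (a), assume $\Sigma$ is connected. Smooth functions that vanish near a given finite set are dense in the Sobolev space $H^1(\Sigma)$, so we may take $g$ of this kind. We may also assume $\omega_0\ne0$, replacing it if necessary by a small multiple of a meromorphic form.

Choose a plane algebraic model of $\Sigma$. After deleting finitely many points we obtain

$$
\Sigma^\circ=\{\Psi=0\}\subset\mathbb C^3,\qquad \Psi=\big(p(z_1,z_2),\ z_3q(z_1,z_2)-1\big),
$$

with $p,q$ polynomials and $d\Psi$ of rank two on $\Sigma^\circ$. Choose $q$ so that all zeros and poles of $\omega_0$ are deleted, and take $g$ compactly supported in $\Sigma^\circ$. Every meromorphic function on $\Sigma$ with no poles in $\Sigma^\circ$ is the restriction of a polynomial.

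The polynomial vector field $V\phi=\det\big(\partial(\Psi,\phi)/\partial z\big)$ annihilates $\Psi$ and $\bar\Psi$, and does not vanish on $\Sigma^\circ$. Let $\theta$ be the 1-form on the fibers of $\Psi$ with $\theta(V)=1$. Near $\Sigma^\circ$, Lebesgue measure equals $d^4\Psi\,|\theta|^2$.

For $1\le i<d$, let the polynomial $F_i$ extend $\omega_i/\omega_0$. Let $F_d$ be multiplication by a polynomial extending $\theta/\omega_0$, followed by $V$. Let $G$ be a smooth extension of $g\omega_0/\theta$, compactly supported near $\Sigma^\circ$. On $\Sigma^\circ$ we then have

$$
(G,F_1G,\dots,F_dG)=(\omega_0g,\dots,\omega_{d-1}g,\partial g)/\theta .
$$

Use the vector $G\chi(\Psi)$, where $\chi$ is a normalized bump function shrinking to $0\in\mathbb C^2$. All the $F_i$ commute with $\chi(\Psi)$, so the resulting matrices converge to the required one. ∎

Let $\mathcal V=\mathbb R\oplus\mathcal A_n^{d-1}$, regarded as a real vector space. For $F=(F_0,\dots,F_{d-1})\in\mathcal V$, abbreviate $[F_0g,\dots,F_{d-1}g,h]$ to $[Fg,h]$.

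**Lemma 2 (networks).** *Take a finite directed multigraph with vertex labels $g_v\in\mathbb C^m\otimes\mathcal S_n$, edge labels $F^e\in\mathcal V$ and weights $\mu_e>0$. Suppose that at each vertex the incoming and outgoing sums of $\mu_eF^e$ agree. Let $g_e(t)$, for $0\le t\le1$, interpolate linearly along the edge $e$. Then*

$$
\sum_e\mu_e\int_0^1[F^eg_e(t),\dot g_e]\,dt\in\mathcal C_{d,m}.
$$

*Proof.* Expand the finitely many labels in bases and apply (b). This reduces the lemma, for a larger $d$ and $m$, to the case $F^e\in\mathbb R^d$ and $g_v\in\mathbb C^m$.

Replace each vertex by a fixed sphere with one round hole for each incident edge end. Replace the edge $e$ by the cylinder $[0,T/\mu_e]\times\mathbb R/\mathbb Z$, with complex coordinate $\zeta$, attached through exponential charts. Let $g$ equal $g_v$ on the spheres and $g_e(\mu_e\operatorname{Re}\zeta/T)$ on the cylinders. Then $2T\partial g$ equals $\mu_e\dot g_e\,d\zeta$ on the cylinders and vanishes elsewhere.

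Put $\alpha_i=\mu_eF_i^e\,d\zeta$ on the cylinders. By hypothesis its periods around the boundary of each sphere sum to zero. So it extends over the spheres as a smooth closed form, with an extension independent of $T$. In particular $\|\alpha_i^{0,1}\|=O(1)$.

Take the Hodge decomposition $\alpha_i=\omega_i+\overline{\omega_i'}+d\phi_i$, with $\omega_i$ and $\omega_i'$ holomorphic. Then

$$
\|\alpha_i^{1,0}-\omega_i\|=\|\partial\phi_i\|=\|\bar\partial\phi_i\|\le\|\alpha_i^{0,1}\|=O(1).
$$

Cylinder $e$ has area $T/\mu_e$. Hence $T^{-1}[\omega_0g,\dots,\omega_{d-1}g,2T\partial g]$ converges to the required matrix as $T\to\infty$. Now apply Lemma 1 and (b). ∎

The next lemma replaces conservation at every vertex by a quadratic condition.

**Lemma 3.** *For $s=1,\dots,n$ let $g_s,h_s\in\mathbb C^m$, and let $f_{is}$ be real, with $f_{0s}=1$. Suppose $\sum_sf_{is}(g_sh_s^*-h_sg_s^*)=0$ for $0\le i<d$. Then*

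$$
\sum_s[g_s,f_{1s}g_s,\dots,f_{d-1,s}g_s,h_s]\in\mathcal C_{d,m}.
$$

*Proof.* By (b) we may multiply all the $h_s$ by $\sqrt{-1}$, which turns the minus sign in the hypothesis into a plus. Let $x,y$ be the $n\times m$ matrices with rows $g_s^t,h_s^t$, and let $f_i=\operatorname{diag}_s(f_{is})$. The hypothesis becomes

$$
x^*f_iy+y^*f_ix=0. \tag{6}
$$

By adding terms with small $g_s$ and with $h_s=0$, we may assume that $n\ge3$ and $x$ is injective. Fix a test $W$. We must show that $W[x,f_1x,\dots,f_{d-1}x,y]\ge0$.

*Step 1: an invariant potential.* Introduce a formal symbol $\delta_g$ for each $g\in\mathbb C^m\otimes\mathcal S_n$. A nonnegative relation among the vectors $F\otimes(\delta_{g'}-\delta_g)$ is exactly a network as in Lemma 2. So (c) gives real functions $\Lambda_i(F_i,g)$, real-linear in $F_i$ and zero at $g=0$, such that

$$
\sum_{i<d}\big(\Lambda_i(F_i,g')-\Lambda_i(F_i,g)\big)\le\int_0^1W\big[F(g+t(g'-g)),\,g'-g\big]\,dt. \tag{7}
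$$

Keep only one entry of $F$ and optimize its sign and scale. This gives

$$
|\Lambda_i(F_i,g')-\Lambda_i(F_i,g)|\le2\|g'-g\|\max(\|F_ig\|,\|F_ig'\|). \tag{8}
$$

In particular $|\Lambda_i(F_i,g)|\le2\|g\|\|F_ig\|$.

The group $U(n)$ acts unitarily by $g(z)\mapsto g(U^tz)$, and conjugation preserves $\mathcal A_n$. The conjugates of a given operator span a finite-dimensional space, so by (8) each $\Lambda_i$ is continuous along orbits. The right side of (7) is invariant. After Haar averaging, we may therefore assume each $\Lambda_i$ is invariant under the simultaneous action on its two arguments.

*Step 2: approximate projections.* Let $\phi_0=\pi^{-1/2}e^{-|z|^2/2}$ and $\phi_1=z\phi_0$. For each $\epsilon>0$ there are $P\in\mathcal A_1$ and $\phi_0',\phi_1'\in\mathcal S_1$ with

$$
\|\phi_k'-\phi_k\|\le\epsilon,\qquad\|P\phi_k'-k\phi_k\|\le\epsilon\qquad(k=0,1).
$$

To see this, put $z=e^{r+i\vartheta}$ and consider functions $e^{ik\vartheta-r}\eta(r)$. Their norm is proportional to $\|\eta\|_{L^2(\mathbb R)}$. The operator $2z\partial+1$ acts on $\eta$ as $k+d/dr$, that is, as $k+i\nu$ on its Fourier transform. Truncate the two Fourier transforms to $|\nu|\le R$. By Runge's theorem, some polynomial is uniformly close to $k$ on the segment $k+i[-R,R]$, for both $k=0$ and $k=1$. Let $P$ be this polynomial in $2z\partial+1$. Finally approximate each truncated $\eta$ by a smooth compactly supported function, in the Sobolev norm whose order is the degree of the polynomial.

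Define an isometry $\iota:\mathbb C^n\to\mathcal S_n$ by

$$
\iota e_s=\phi_1(z_s)\prod_{t\ne s}\phi_0(z_t).
$$

It intertwines the actions of $U(n)$. Define $\iota'$ by priming all the factors, and $\iota^{(s)}$ by priming only the factor in the variable $z_s$. Apply these maps columnwise to $n\times m$ matrices $v$. Write $P_s$ for $P$ acting on $z_s$. Both $\iota'$ and $\iota^{(s)}$ equal $\iota+O(\epsilon)$, and both $P_s\iota'$ and $P_s\iota^{(s)}$ equal $\iota e_se_s^*+O(\epsilon)$.

*Step 3: the form of the potential.* Let $1\le i<d$. By (8) and the Arzelà–Ascoli theorem, the functions $v\mapsto\Lambda_i(P_1,\iota^{(1)}v)$ converge to limits $\lambda_i(v)$ along a common sequence $\epsilon\to0$. They are invariant under the unitaries that fix $e_1$. For a unit vector $\xi=Ue_1$ we may therefore define $\lambda_i(\xi,v)=\lambda_i(U^{-1}v)$. Then

$$
\lambda_i(U\xi,Uv)=\lambda_i(\xi,v),\qquad|\lambda_i(\xi,v)|\le2\|v\|\,\|\xi^*v\|. \tag{9}
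$$

Permutation invariance and (8) give $\Lambda_i(P_s,\iota'v)\to\lambda_i(e_s,v)$. Since $(\sum_sP_s-1)\iota'v\to0$, we obtain

$$
\sum_s\lambda_i(e_s,v)=\Lambda_i(1,\iota v).
$$

The right side is $U(n)$-invariant. Hence $\lambda_i(\cdot,v)$ has the same sum over every orthonormal basis.

Gleason's theorem [24] says that a bounded real function on the unit sphere of $\mathbb C^n$, $n\ge3$, with this property is a Hermitian quadratic form. Thus $\lambda_i(\xi,v)=\xi^*K_i(v)\xi$, and $K_i(Uv)=UK_i(v)U^*$.

Let $\Pi$ project onto the range of $x$. The reflection $2\Pi-1$ fixes $x$, so $K_i(x)$ commutes with $\Pi$. By (9), $K_i(x)$ vanishes on the kernel of $\Pi$. Hence $K_i(x)=xM_ix^*$ for some $m\times m$ matrix $M_i$.

*Step 4: conclusion.* Let $C=y(x^*x)^{-1}x^*$ and $B=C-C^*(1-\Pi)$. Then $Bx=y$, and (6) with $i=0$ gives $B^*=-B$. In (7) take

$$
g=\iota'x,\qquad g'=\iota'e^{\delta B}x,\qquad F_0=\delta,\qquad F_i=\delta\sum_sf_{is}P_s .
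$$

Let $\epsilon\to0$. The term $i=0$ drops out by invariance. Dividing by $\delta^2$ and letting $\delta\to0$ gives

$$
W[x,f_1x,\dots,f_{d-1}x,y]\ \ge\ \sum_{i\ge1}\operatorname{Tr}f_i\big(BK_i(x)-K_i(x)B\big)
=\sum_{i\ge1}\operatorname{Tr}M_i(x^*f_iy+y^*f_ix)=0 .
$$

∎

**Lemma 4.** *Let $\Phi$ be a real-linear map from $\mathcal A_n$ to Hermitian forms on $\mathbb C^m\otimes\mathcal S_n$, with $|\Phi(F)(h,g)|\le\|h\|\|Fg\|$. Then there is an $m\times m$ contraction $\Xi$ such that*

$$
\Phi(F)(h,g)=\langle h,\Xi Fg\rangle+\langle Fh,\Xi^*g\rangle .
$$

*Proof.* By the bound, each $\Phi(F)$ is an operator from $\mathbb C^m\otimes\mathcal S_n$ to $\mathbb C^m\otimes L^2$. On scalars $\zeta$ it has the form $\Phi(\zeta)=\zeta\Xi+\bar\zeta\Xi^*$, where $\Xi=(\Phi(1)-i\Phi(i))/2$ is a contraction on $\mathbb C^m\otimes L^2$. Set $E(F)=\Phi(F)-\Xi F-\Xi^*F^\dagger$. This vanishes on scalars, so

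$$
\|E(F)g\|\le3\|(F-\zeta)g\|\qquad\text{for all }\zeta\in\mathbb C .
$$

Suppose first that $F$ is multiplication by a nonconstant polynomial, and fix $h$. For each $\zeta$ we can write

$$
\langle h,E(F)g\rangle=\langle k_\zeta,(F-\zeta)g\rangle,\qquad\|k_\zeta\|\le3\|h\|.
$$

The function $k=\overline{(F-\zeta)}\,k_\zeta$ is independent of $\zeta$, and $\int|k|^2|F-\zeta|^{-2}\le9\|h\|^2$. Integrate this inequality over $\zeta$ against $e^{-|\zeta|^2}$. Since $\int e^{-|\zeta|^2}|w-\zeta|^{-2}d^2\zeta=\infty$ for every $w$, we get $k=0$. So $E(F)=0$.

The same argument covers complex multiples of powers of $\sum_s(a_sz_s+b_s\partial_s)$, whenever all $b_s\ne0$. Indeed, conjugation by a phase $e^{i\operatorname{Re}\sum t_sz_s^2}$ removes the $a_s$, and the Fourier transform then gives a multiplication operator. These powers span $\mathcal A_n$ by polarization. Hence $E=0$.

Now use that $\Phi(F)$ is Hermitian, and separate the parts linear and antilinear in $F$. This gives $\langle h,\Xi Fg\rangle=\langle F^\dagger h,\Xi g\rangle$. So $\Xi$ commutes with the normal operators $z_s$ and $\partial_s$, for which $\mathcal S_n$ is a core.

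By Fuglede's theorem [25], a bounded operator that commutes with a possibly unbounded normal operator commutes with its spectral projections. Therefore $\Xi$ commutes with all phase-space displacements. These act irreducibly on $L^2$, so $\Xi$ acts on $\mathbb C^m$ alone. ∎

**Proof of the Proposition.** We use induction on $d$, for all $m$ at once. The case $d=0$ is immediate. Let $d\ge1$, fix a test $W$ for $\mathcal C_{d,m}$, and for the moment fix $n$.

Consider the vectors $F\otimes(gh^*-hg^*)/\sqrt{-1}$, where $F\in\mathcal V$ has $F_0=1$ and $g,h\in\mathbb C^m\otimes\mathcal S_n$. Their nonnegative combinations fill the real tensor product of $\mathcal V$ with the span of the operators $gg^*$. Give each vector the cost $W[Fg,h]$.

Take a nonnegative relation among these vectors and absorb its weights into $g$ and $h$. Expanding the operators in a real basis gives the hypothesis of Lemma 3, on the finite-dimensional span of the vectors involved. By Lemma 3 and (b), the total cost is nonnegative. So (c) supplies Hermitian forms $\Phi_0$ and $\Phi_i(F_i)$, real-linear in $F_i$, with

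$$
2\operatorname{Im}\Big(\Phi_0(h,g)+\sum_{i=1}^{d-1}\Phi_i(F_i)(h,g)\Big)\le W[Fg,h]. \tag{10}
$$

Taking $F_i=0$ for all $i\ge1$ shows that $\Phi_0$ is a contraction. Next keep one $F_i$, replace $(F_i,g)$ by $(tF_i,g/t)$, and let $t\to\infty$. Optimizing the phase and scale of $h$ gives $|\Phi_i(F_i)(h,g)|\le\|h\|\|F_ig\|$. Lemma 4 then represents $\Phi_i$ by a matrix $\Xi_i$.

With these matrices fixed, consider the Hermitian contractions $\Phi_0$ that satisfy (10). They form a nonempty convex set, compact in the weak operator topology. Conjugation by a phase-space displacement preserves $\mathcal A_n$, and hence preserves this set. These conjugations commute, so the Markov–Kakutani theorem gives a common fixed point. By irreducibility it is a Hermitian matrix $\Xi_0$ on $\mathbb C^m$. Thus

$$
W[Fg,h]\ge2\operatorname{Im}\Big(\langle h,\Xi_0g\rangle+\sum_{i=1}^{d-1}\big(\langle h,\Xi_iF_ig\rangle+\langle F_ih,\Xi_i^*g\rangle\big)\Big). \tag{11}
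$$

Matrices that work for one $n$ also work for every smaller $n$. They are contractions, so by compactness a single choice works for all $n$.

Both sides of (11) are real-linear functions of the matrix

$$
\tau=[\,g\oplus h,\ F_1(g\oplus h),\ \dots,\ F_{d-1}(g\oplus h)\,].
$$

So (11) holds throughout $\mathcal C_{d-1,2m}$. By induction, it holds for every block-symmetric $\tau\ge0$.

Now let $\sigma>0$ be block-symmetric on $\mathbb C^{d+1}\otimes\mathbb C^m$. All its blocks are Hermitian. For $1\le i,k<d$ define

$$
\tau_{00}=\begin{pmatrix}\sigma_{00}&\sigma_{0d}\\ \sigma_{0d}&\sigma_{dd}\end{pmatrix},\qquad
\tau_{0i}=\tau_{i0}=\begin{pmatrix}\sigma_{0i}&\sigma_{id}\\ \sigma_{id}&0\end{pmatrix},\qquad
\tau_{ik}=\begin{pmatrix}\sigma_{ik}&0\\0&R\,\delta_{ik}\mathbb I\end{pmatrix}.
$$

This $\tau$ is block-symmetric. Its principal submatrix at the positions of $g,F_1g,\dots,F_{d-1}g,h$ is $\sigma$. The complementary principal submatrix is $R\,\mathbb I$, and no other entry depends on $R$. Hence $\tau\ge0$ for large $R$.

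Inserting $\tau$ into (11) gives

$$
\operatorname{Tr}W\sigma\ \ge\ 2\operatorname{Im}\Big(\operatorname{Tr}\Xi_0\sigma_{0d}+\sum_{i=1}^{d-1}\operatorname{Tr}(\Xi_i+\Xi_i^*)\sigma_{id}\Big)=0,
$$

because the trace of a product of two Hermitian matrices is real. Every test is therefore nonnegative on $\sigma$, so $\sigma\in\mathcal C_{d,m}$. The singular case follows by closure. ∎
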